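# A Short Proof of Near Optimality for POMDP Planning with Simplified Belief States

Claude

*Autonomous unpublished manuscript*

## Abstract

McAllester and Singh showed that planning with simplified belief states is nearly optimal in the underlying POMDP. We derive their tracking and drifting theorems, with smaller bounds, from a single one-step inequality for the joint distribution of history and hidden state.

## 1 INTRODUCTION

An agent in a partially observable Markov decision process (POMDP) can summarize its past by a belief state, the conditional distribution of the hidden state. When the state consists of many variables, this distribution is too large to maintain. Boyen and Koller [1] proposed simplifying it after every update, for instance to a product of marginals. They showed that in a mixing process the expected error stays bounded.

McAllester and Singh [9] carried this idea from monitoring to planning. They ran the sampling planner of Kearns, Mansour and Ng [7] on simplified belief states and proved two guarantees. Their *tracking* theorem says that the expected loss is small at all times if the POMDP mixes and simplification is accurate in KL-divergence. Their *drifting* theorem says that the loss grows at most linearly with time if simplification is accurate in $\mathcal L_1$-distance. The proofs pass from errors in beliefs to errors in rewards and observation probabilities, and then through a Bellman recursion for each theorem. They use twelve intermediate results in addition to the theorems of [1] and [7].

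Much of this work is caused by conditioning on observations, which is nonlinear and can amplify errors. We therefore weight each belief state by the probability of its history. This gives a joint distribution on histories and hidden states, on which a Bayes update is multiplication by a stochastic matrix. The matrix is *the same* for true and simplified beliefs, so it cannot move them apart. Only simplification can, and it adds at most $\epsilon$ per step in either measure of distance. Since expected reward is linear in the joint distribution, bounds on value follow by summing a geometric series.

The ingredients have precedents. Lobel and Parr [8] compare two fully observed MDPs through their $k$-step state distributions instead of a recursion on values. The behavior of KL-divergence under conditioning is used in [1] and by Golowich, Moitra and Rohatgi [6]. The contraction of distances by a stochastic matrix is classical [4, 2]. Poupart and Boutilier [10] and Subramanian et al. [13] bound the cost of approximate beliefs by dynamic programming. Dobson, Jog and Shiu [5] control the effect of rounding beliefs at every step by backward induction, using the Lipschitz continuity of values. Their error is quadratic in the horizon, as is our drifting bound at time zero. That argument relies on each rounding being small in $\mathcal L_1$, which the tracking theorem does not assume.

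In summary, our contribution is one argument for both theorems, with no recursion on values and no separate analysis of rewards and observations. It also yields the theorem of Boyen and Koller in a few lines, so we do not assume that theorem. We import only the planner's guarantee in its own model and textbook facts about KL-divergence.

## 2 Problem Definition and Notation

We use the model of [9]. The sets of states, actions and observations are finite. Action $a$ moves state $s$ to $s'$ with probability $P(s'|a,s)$, after which $o$ is observed with probability $P(o|s')$. Rewards satisfy $|R_s|\le R_{\max}$, the discount factor is $0\le\gamma<1$, and $V_{\max}=R_{\max}/(1-\gamma)$.

For a belief state $\phi$, the observation probability $P(o|a,\phi)$ and the updated belief state $\mathsf U(\phi,a,o)$ are determined by

$$P(o|a,\phi)\,\mathsf U(\phi,a,o)(s')=\sum_s\phi(s)P(s'|a,s)P(o|s').\tag{1}$$

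If $P(o|a,\phi)=0$, we fix the updated belief state arbitrarily, and (1) still holds.

A history $\rho$ is a finite sequence of action-observation pairs, and $\rho ao$ is its extension by one pair. Let $\mathsf S$ be a map from belief states to simplified belief states. Each history has a true belief state $\beta$, a belief state $\tilde\beta$ awaiting simplification, and a simplified belief state $\hat\beta$. Both $\beta(\emptyset)$ and $\tilde\beta(\emptyset)$ are the point mass at the initial state $s_0$, and

$$\beta(\rho ao)=\mathsf U(\beta(\rho),a,o),\qquad \tilde\beta(\rho ao)=\mathsf U(\hat\beta(\rho),a,o),\qquad \hat\beta(\rho)=\mathsf S(\tilde\beta(\rho)).$$

The true MDP $M$ has histories as its states. At $\rho$ it pays $\sum_s\beta(\rho)(s)R_s$, and action $a$ leads to $\rho ao$ with probability $P(o|a,\beta(\rho))$. The simplified MDP $\hat M$ is defined in the same way with $\hat\beta$ in place of $\beta$.

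A policy $\mu$ chooses $a$ at $\rho$ with probability $\mu(a|\rho)$. Its expected discounted returns from $\rho$ in $M$ and $\hat M$ are $V^\mu(\rho)$ and $\hat V^\mu(\rho)$. Their suprema over $\mu$ are $V^*(\rho)$ and $\hat V^*(\rho)$. We write $E^\mu_{|\rho|=t}$ for expectation over the history produced by $t$ steps of $\mu$ in $M$.

Let $D(\phi\|\psi)=\sum_x\phi(x)\log_2(\phi(x)/\psi(x))\in[0,\infty]$ and $\|\phi-\psi\|_1=\sum_x|\phi(x)-\psi(x)|$. We use two standard facts [3]. Pinsker's inequality gives $\|\phi-\psi\|_1\le\sqrt{2D(\phi\|\psi)}$. The chain rule says that the divergence between joint distributions $p(\sigma)\phi_\sigma(s)$ and $q(\sigma)\psi_\sigma(s)$ equals

$$D(p\|q)+\sum_\sigma p(\sigma)D(\phi_\sigma\|\psi_\sigma).\tag{2}$$

## 3 The Planning Algorithm

The planner expands $\hat M$ from the current history to depth $H$, trying every action and sampling $C$ observations for each. It backs up values by averaging over samples and maximizing over actions, and then plays the best action at the root. Call the resulting stochastic policy $\mathcal A^\delta$. As in [9], we take its guarantee from [7].

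**Theorem 1 (Kearns, Mansour and Ng)** *For every $\delta>0$ there are $H$ and $C$, depending only on $\delta$, $\gamma$, $R_{\max}$ and the number of actions, such that $\hat V^{\mathcal A^\delta}(\rho)\ge\hat V^*(\rho)-\delta$ for all $\rho$.*

This theorem concerns $\hat M$ alone. We use nothing else about $\mathcal A^\delta$, so our results hold for every policy satisfying this inequality.

## 4 Summary of the Analysis

The *overlap* of distributions $\phi$ and $\psi$ is $\sum_x\min(\phi(x),\psi(x))$. For $0<\eta\le1$, the POMDP is *$\eta$-mixing* if $P(\cdot|a,s_1)$ and $P(\cdot|a,s_2)$ have overlap at least $\eta$ for all $a,s_1,s_2$.

The simplifier is *KL-$\epsilon$-approximate* if, at every history that can occur in $M$,

$$D(\beta(\rho)\|\hat\beta(\rho))\le D(\beta(\rho)\|\tilde\beta(\rho))+\epsilon.\tag{3}$$

It is *$\mathcal L_1$-$\epsilon$-approximate* if, at the empty history and at every history whose last observation has positive probability in $\hat M$,

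$$\|\hat\beta(\rho)-\tilde\beta(\rho)\|_1\le\epsilon.\tag{4}$$

These are the hypotheses of [9], and a remark at the end of section 6 explains two details in the reading of (3).

**Theorem 2** *(Tracking Near Optimality) If the POMDP is $\eta$-mixing and $\mathsf S$ is KL-$\epsilon$-approximate, then for every $t\ge0$,*

$$E^{\mathcal A^\delta}_{|\rho|=t}\big|V^{\mathcal A^\delta}(\rho)-V^*(\rho)\big|\le\delta+\frac{2R_{\max}}{(1-\gamma)^{3/2}}\sqrt{\frac{2\epsilon}{\eta}}.$$

**Theorem 3** *(Drifting Near Optimality) If $\mathsf S$ is $\mathcal L_1$-$\epsilon$-approximate, then for every POMDP and every $t\ge0$,*

$$E^{\mathcal A^\delta}_{|\rho|=t}\big|V^{\mathcal A^\delta}(\rho)-V^*(\rho)\big|\le\delta+\frac{4\epsilon R_{\max}}{(1-\gamma)^2}+\frac{4\epsilon R_{\max}t}{1-\gamma}.$$

The bounds in Theorems 2 and 3 of [9] are, respectively,

$$\delta+\frac{3R_{\max}}{(1-\gamma)^2}\sqrt{\frac{2\epsilon}{\eta}}\qquad\text{and}\qquad\delta+\frac{12\epsilon R_{\max}}{(1-\gamma)^3}+\frac{12\epsilon R_{\max}t}{(1-\gamma)^2}.$$

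Both follow from ours, since $1-\gamma\le1$. Section 5 gives the common argument, and sections 6 and 7 apply it.

## 5 Value Transfer

In this section $d$ denotes either KL-divergence or $\mathcal L_1$-distance. We begin with a classical lemma, whose short proof is in the appendix. Its case $\eta=0$ is the data processing inequality.

**Lemma 4** *If every two rows of a finite stochastic matrix $T$ have overlap at least $\eta\ge0$, then $d(\phi T,\psi T)\le(1-\eta)\,d(\phi,\psi)$ for all distributions $\phi$ and $\psi$.*

Fix a policy $\mu$ and a history $\rho$ that can occur in $M$. Let $p(\sigma)$ and $\hat p(\sigma)$ be the probabilities that $\mu$, started at $\rho$, reaches the history $\sigma$ in $M$ and in $\hat M$. For $\sigma$ extending $\rho$ by $k$ pairs, define the joint distributions

$$J_k(\sigma,s)=p(\sigma)\beta(\sigma)(s),\qquad \hat J_k(\sigma,s)=\hat p(\sigma)\hat\beta(\sigma)(s).$$

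Let $K$ be the stochastic matrix that moves $(\sigma,s)$ to $(\sigma ao,s')$ with probability $\mu(a|\sigma)P(s'|a,s)P(o|s')$. Apply (1) with $\phi=\beta(\sigma)$ and multiply by $p(\sigma)\mu(a|\sigma)$. Then do the same with $\hat\beta$ and $\hat p$. For histories $\tau=\sigma ao$, this gives

$$J_kK=J_{k+1},\qquad(\hat J_kK)(\tau,s)=\hat p(\tau)\tilde\beta(\tau)(s).\tag{5}$$

Thus $\hat J_kK$ and $\hat J_{k+1}$ give the same weight to every history. They differ only in whether its belief state has been simplified.

**Lemma 5** *If $\mathsf S$ is $\epsilon$-approximate in the sense corresponding to $d$, then for all $k\ge0$,*

$$d(J_{k+1},\hat J_{k+1})\le d(J_kK,\hat J_kK)+\epsilon,\tag{6}$$

*and consequently*

$$d(J_k,\hat J_k)\le d(\beta(\rho),\hat\beta(\rho))+k\epsilon.\tag{7}$$

**Proof:** For $\mathcal L_1$-distance, (5) and (4) give

$$\|\hat J_{k+1}-\hat J_kK\|_1=\sum_\tau\hat p(\tau)\|\hat\beta(\tau)-\tilde\beta(\tau)\|_1\le\epsilon,$$

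and (6) follows by the triangle inequality. For KL-divergence, (2), (3) and (5) give

$$\begin{aligned}
D(J_{k+1}\|\hat J_{k+1})&=D(p\|\hat p)+\sum_\tau p(\tau)D(\beta(\tau)\|\hat\beta(\tau))\\
&\le D(p\|\hat p)+\sum_\tau p(\tau)D(\beta(\tau)\|\tilde\beta(\tau))+\epsilon\\
&=D(J_kK\|\hat J_kK)+\epsilon,
\end{aligned}$$

where $p$ and $\hat p$ are restricted to extensions of $\rho$ by $k+1$ pairs.

In both cases, lemma 4 with $\eta=0$ bounds the right side of (6) by $d(J_k,\hat J_k)+\epsilon$. Since $d(J_0,\hat J_0)=d(\beta(\rho),\hat\beta(\rho))$, induction gives (7). □

The right side of (7) does not depend on $\mu$, so we can transfer the values of all policies at once. Let $E_k$ denote averaging over $k\ge0$ with weights $(1-\gamma)\gamma^k$. Note that $E_k\,k=\gamma/(1-\gamma)$.

**Lemma 6** *(Value Transfer Lemma) Fix $\rho$, and suppose that $\|J_k-\hat J_k\|_1\le b_k$ for all $k$ and all policies. Then*

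$$0\le V^*(\rho)-V^{\mathcal A^\delta}(\rho)\le\delta+2V_{\max}E_k\,b_k.$$

**Proof:** Put $e=V_{\max}E_k\,b_k$. For every $\mu$, the definition of return gives

$$|V^\mu(\rho)-\hat V^\mu(\rho)|=\Big|\sum_k\gamma^k\sum_{\sigma,s}(J_k-\hat J_k)(\sigma,s)R_s\Big|\le e.$$

Taking suprema over $\mu$ and using theorem 1, we get

$$V^{\mathcal A^\delta}(\rho)\le V^*(\rho)\le\hat V^*(\rho)+e\le\hat V^{\mathcal A^\delta}(\rho)+\delta+e\le V^{\mathcal A^\delta}(\rho)+\delta+2e.\qquad\square$$

It remains to bound the average of $d(\beta(\rho),\hat\beta(\rho))$. In both settings this also follows from lemma 5.

## 6 Tracking Near Optimality

Here we prove theorem 2. Write $D_\rho=D(\beta(\rho)\|\hat\beta(\rho))$. We first recover the theorem of Boyen and Koller from the case $k=0$ of (6).

**Lemma 7** *Under the hypotheses of theorem 2, $E^\mu_{|\rho|=t}D_\rho\le\epsilon/\eta$ for all $\mu$ and $t$.*

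**Proof:** Fix $\rho$. Both $J_0$ and $\hat J_0$ are supported on pairs $(\rho,s)$, and the rows of $K$ indexed by two such pairs have overlap

$$\sum_{a,s',o}\mu(a|\rho)\min\big(P(s'|a,s_1),P(s'|a,s_2)\big)P(o|s')\ge\eta.$$

By (2), (6) and lemma 4,

$$\sum_{a,o}p(\rho ao)D_{\rho ao}\le D(J_1\|\hat J_1)\le(1-\eta)D_\rho+\epsilon.$$

Averaging over $\rho$ shows that the bound $\epsilon/\eta$ passes from time $t$ to time $t+1$. It holds at $t=0$ by (3). □

**Proof of theorem 2:** By (7) and Pinsker's inequality, lemma 6 applies with $b_k=\sqrt{2(D_\rho+k\epsilon)}$. Concavity of the square root, lemma 7 and $\eta\le1$ give

$$E^{\mathcal A^\delta}_{|\rho|=t}E_k\,b_k\le\sqrt{2\Big(\frac\epsilon\eta+\frac{\gamma\epsilon}{1-\gamma}\Big)}\le\sqrt{\frac{2\epsilon}{\eta(1-\gamma)}}.$$

Multiplying by $2V_{\max}$ and adding $\delta$ gives the theorem. □

**Remark.** The displayed form of (3) in [9] misprints one true belief state, using the one from before the update. We follow the sentence that introduces that display.

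The display also omits the empty history. There our proof needs only $D_\emptyset\le\epsilon/\eta$. This is the case $t=0$ of the Boyen-Koller theorem as invoked in [9], and it is automatic for products of marginals, which preserve point masses.

Without some condition at the empty history, the tracking theorem is false. Take fully observed states $s_0,0,1$, with $s_0$ behaving like $0$, and actions $0,1$. Pay reward $1$ in state $1$ and nothing elsewhere. Move to $1$ with probability $3/4$ if the action matches the state and $1/4$ if it does not, and otherwise move to $0$. Let $\mathsf S$ send the point mass at $s_0$ to the point mass at $1$ and fix everything else. Then $\eta=1/2$, and (3) holds with $\epsilon=0$ at all nonempty histories. Yet as $\delta\to0$ the planner's first action is wrong with probability tending to one, at a cost of $\gamma/2$.

## 7 Drifting Near Optimality

Here we prove theorem 3. The next lemma is Lemma 11 of [9] with its constant halved. The triangle inequality in its proof is the one behind their Lemma 15, but we need it only once, with no further induction.

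**Lemma 8** *If $\mathsf S$ is $\mathcal L_1$-$\epsilon$-approximate, then $E^\mu_{|\rho|=t}\|\beta(\rho)-\hat\beta(\rho)\|_1\le2\epsilon(t+1)$ for all $\mu$ and $t$.*

**Proof:** Start the construction of section 5 at the empty history. By (7) and (4), $\|J_t-\hat J_t\|_1\le\epsilon(t+1)$. Since $p(\beta-\hat\beta)=(p\beta-\hat p\hat\beta)+(\hat p-p)\hat\beta$, we have

$$\sum_{|\sigma|=t}p(\sigma)\|\beta(\sigma)-\hat\beta(\sigma)\|_1\le\|J_t-\hat J_t\|_1+\sum_{|\sigma|=t}|p(\sigma)-\hat p(\sigma)|.$$

The last sum is at most $\|J_t-\hat J_t\|_1$, because $p$ and $\hat p$ are marginals of $J_t$ and $\hat J_t$. □

**Proof of theorem 3:** By (7), lemma 6 applies with $b_k=\|\beta(\rho)-\hat\beta(\rho)\|_1+k\epsilon$. Lemma 8 gives

$$E^{\mathcal A^\delta}_{|\rho|=t}E_k\,b_k\le2\epsilon(t+1)+\frac{\gamma\epsilon}{1-\gamma}\le\frac{2\epsilon}{1-\gamma}+2\epsilon t.$$

Multiplying by $2V_{\max}$ and adding $\delta$ gives the theorem. □

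## 8 Conclusion and Future Work

Both guarantees of McAllester and Singh follow from inequality (6): on joint distributions, updating creates no error and simplifying adds at most $\epsilon$. The argument also improves their error terms, by a factor of $\tfrac32(1-\gamma)^{-1/2}$ for tracking and $3(1-\gamma)^{-1}$ for drifting.

We have not shown that the exponent $3/2$ in theorem 2 is best possible. Mixing is used only in lemma 7, and using it within the planning horizon as well might give a better bound.

## A Proof of Lemma 4

The lemma is due to Dobrushin [4] for $\mathcal L_1$-distance and to Cohen et al. [2] for KL-divergence, and it is also Theorem 3 of [1]. The method below, which writes the divergence as an integral, is known as well; see [11, 12].

For $\lambda\ge1$ put $F_\lambda(\phi,\psi)=\sum_x(\phi(x)-\lambda\psi(x))^+$, where $z^+=\max(z,0)$. Then

$$\|\phi-\psi\|_1=2F_1(\phi,\psi),\qquad D(\phi\|\psi)=\frac1{\ln2}\int_1^\infty\Big(\frac{F_\lambda(\phi,\psi)}{\lambda}+\frac{F_\lambda(\psi,\phi)}{\lambda^2}\Big)\,\mathrm d\lambda.$$

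The second formula is the sum over $x$, with $u=\phi(x)$ and $v=\psi(x)$, of the elementary identity

$$u\ln\frac uv-u+v=\int_1^\infty\Big(\frac{(u-\lambda v)^+}{\lambda}+\frac{(v-\lambda u)^+}{\lambda^2}\Big)\,\mathrm d\lambda.$$

It therefore suffices to show that $T$ contracts each $F_\lambda$ by the factor $1-\eta$.

Let $B=\{y:(\phi T)(y)>\lambda(\psi T)(y)\}$, let $f(x)=\sum_{y\in B}T(x,y)$, and let $m=\min_xf(x)$. Two distributions with overlap at least $\eta$ differ by at most $1-\eta$ on any set, so $0\le f(x)-m\le1-\eta$. Since $m(1-\lambda)\le0$,

$$F_\lambda(\phi T,\psi T)=\sum_x\big(\phi(x)-\lambda\psi(x)\big)\big(f(x)-m\big)+m(1-\lambda)\le(1-\eta)F_\lambda(\phi,\psi).\qquad\square$$
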